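# Optimal Tubes and Sharp Limits on the Gain from Nonlinear Observables in Linear Koopman Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tube-based model predictive control (MPC) with a Koopman model lifts a nonlinear plant to a linear one and tightens the constraints by an invariant error tube. This paper determines how small the tube can be made by choosing the lifting. We consider continuous discrete-time plants with compact constraints, linear time-invariant lifted models with linear read-out, and additive residual sets valid on the whole constraint set. Liftings may have any finite dimension and any finite memory. The optimal tube radius is shown to equal the least failure of superposition of the plant under feedback, and one nonlinear observable per input, with delays, suffices to approach it.

We then compare with designs that use only linear functions of past states and inputs. If the constraints are unit boxes and the state box is invariant under all admissible inputs and disturbances, nonlinear observables reduce the radius by a factor of at most three, and three is optimal. For plants with a stabilizable linearization, we bound the factor independently of the lifting. In the limit of small tubes and plants locally close to a given stabilizable linear system, the worst-case factor is exactly the inverse of its optimal $\ell_\infty$ robustness margin. With a stabilizable linearization, even classic tube MPC without lifting or delays is within a constant factor on the states that have arbitrarily long admissible pasts.

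**Index Terms**—Model predictive control, Koopman operator, state constraints, robustness, nonlinear systems.

## I. Introduction

Robust model predictive control (MPC) is a standard way to enforce hard constraints under uncertainty. In its tube-based form [1], a nominal trajectory is optimized under tightened constraints, while an ancillary feedback confines the error to an invariant set. For linear models the online problem is convex. Koopman predictors [2] bring this advantage to nonlinear plants by fitting a linear model to a vector of nonlinear observables. Zhang et al. combined the two ideas in [3]. The robust learning-based predictive controller (r-LPC) of [4] uses the same tube and learns the nominal policy with an actor-critic structure. Related set-valued models appear in [5], and [6] surveys the area.

The guarantees in [3] and [4] assume that the tightened constraints contain the origin in their interiors. It is suggested in [3] that suitable observables and enough data can secure this. The assumption cannot be repaired by learning a better nominal policy, since the tube is fixed beforehand.

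The limits of *exact* lifted linear models are now understood. Shang, Haseli, Cortés and Zheng [7] characterized the discrete-time plants that admit one. Heeg and Worthmann [8] proved in continuous time that, under a weak controllability condition, an exact model containing the state forces the plant to be affine. They also remarked that the success of such models points to the suitability of other linear methods. For inexact models, Aspeel and Ozay [9] gave conditions for comparing two given liftings. Other work turns to bilinear models, see [10].

Tube MPC, however, is designed for inexact models. To our knowledge, the results above do not determine the smallest tube over all liftings, or how it compares with a design that has no nonlinear observables. The comparison is not only about prediction: the lifted model may be unstable, and its ancillary feedback is nonlinear in the state and can cancel nonlinearities.

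This paper answers both questions for linear time-invariant lifted models with linear read-out and constant residual sets, allowing delay coordinates.

- First, the optimal radius is given by a formula in which no lifting appears (Theorem 1).
- Second, if a linear gain keeps the plant admissible under small excitations, the advantage of nonlinear observables is bounded by a factor independent of the lifting (Theorem 2).
- Third, the best factor is found in two regimes. It is three for plants with an invariant unit box (Theorem 3). It is an $\ell_1$-optimal closed-loop norm for small tubes near a given, possibly unstable, linear system (Theorem 4).
- Fourth, if the linearization is stabilizable, a small tube forces the plant to be proportionally close to a linear map on its non-transient states (Theorem 5). This is a quantitative counterpart of [7], [8] and needs no controllability.

Several tools are classical. Measuring nonlinearity by the error of the best linear approximation goes back to [11], see also [12]. Lemma 2 follows the pattern of the gap-metric argument of Georgiou and Smith [13], and the constant in Theorem 4 is the norm of a parallel projection in their sense. The use of Hahn–Banach duality is familiar from $\ell_1$ control [14].

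Section II formulates the problem. Section III gives two constructions, and Section IV states the main results. Examples and conclusions follow in Sections V and VI. The main proofs are in the appendix.

**Notation:** $|\cdot|$ is the maximum norm of a vector and the induced norm of a matrix. We write $(a,b)$ for vertical stacking, and $\oplus$, $\ominus$ for the Minkowski sum and Pontryagin difference. For a sequence, $\|v\|=\sup_k|v_k|$. A *filter* is a causal convolution with absolutely summable matrix coefficients. Its induced norm $\|\cdot\|$ is the largest absolute row sum, with the sum taken over all lags.

## II. Problem formulation and preliminaries

### A. Control problem and Koopman tube designs

Consider the plant
$$x_{k+1}=f(x_k,u_k)+w_k,\tag{1}$$
with $x_k\in\mathcal X\subset\mathbb R^n$, $u_k\in\mathcal U\subset\mathbb R^m$ and $w_k\in\mathcal W$. The following is assumed throughout.

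**(A1)** $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is continuous and $f(0,0)=0$. The sets $\mathcal X,\mathcal U,\mathcal W$ are compact, $0\in\mathcal W$, and $\mathcal X\times\mathcal U$ contains the origin in its interior.

**Definition 1 (Runs and observables).** A *run* of length $T\ge1$ is a solution $(x_0,u_0,\dots,u_{T-1},x_T)$ of (1) with $(x_k,u_k,w_k)\in\mathcal X\times\mathcal U\times\mathcal W$ for $k<T$. The last state may lie outside $\mathcal X$. A run of length zero is any state that occurs in a run.

An *observable with memory $L\ge0$* is a bounded vector-valued function on the runs of length $L$. Along a longer run it is evaluated, at each time $k\ge L$, on $(x_{k-L},u_{k-L},\dots,x_k)$. It is *linear* if it is the restriction of a linear map.

We denote by $R$ a bound on the states and inputs of all runs.

**Definition 2 (Tube design).** A *design* consists of an observable $z=\Psi$ with some memory $L$, matrices $A,B,C$ with $(A,B)$ stabilizable, nonempty bounded sets $\mathcal D,\mathcal V,\mathcal O$, and a bounded map $\pi:\mathcal O\to\mathbb R^m$. Along every run, whenever the terms are defined,
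$$d_k:=z_{k+1}-Az_k-Bu_k\in\mathcal D,\qquad x_k-Cz_k\in\mathcal V.\tag{2}$$
In addition,
$$Ae+B\pi(e)+d\in\mathcal O\qquad\text{for all }e\in\mathcal O,\ d\in\mathcal D.\tag{3}$$
With $\mathcal O_x=C\mathcal O\oplus\mathcal V$, the radii of the design are
$$r_x=\sup_{\xi\in\mathcal O_x}|\xi|,\qquad r_u=\sup_{e\in\mathcal O}|\pi(e)|,\qquad r=\max\{r_x,r_u\}.$$
The design is *linear* if $\Psi$ is linear and $\pi(e)=Ke$ with $A+BK$ Schur stable.

Let $r_{\rm K}$ be the infimum of $r$ over all designs, and $r_{\rm L}\ge r_{\rm K}$ the infimum over linear designs.

Every run has a nominal counterpart. Start at any time not earlier than $L$, from any point of $\mathcal O$, and let $e_{k+1}=Ae_k+B\pi(e_k)+d_k$. Put $\hat z=z-e$, $\hat x=C\hat z$ and $\hat u=u-\pi(e)$. Then
$$\hat z_{k+1}=A\hat z_k+B\hat u_k,\qquad |x_k-\hat x_k|\le r_x,\qquad |u_k-\hat u_k|\le r_u.\tag{4}$$
The error $e_k$ is determined before $u_k$ is chosen. Tube MPC plans $(\hat x,\hat u)$ in $(\mathcal X\ominus\mathcal O_x)\times(\mathcal U\ominus\pi(\mathcal O))$ and applies $u=\hat u+\pi(e)$. If $\mathcal X$ and $\mathcal U$ are unit boxes, the tightened sets contain the origin in their interiors exactly when $r<1$.

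**Remark 1.** The designs of [3], [4] have $L=0$ and $\pi(e)=Ke$. Validity of (2) at the last state of a run is what allows the tube argument to conclude that this state lies in $\mathcal X$. Since $\pi$ is arbitrary, Definition 2 also covers any bounded state feedback that renders a bounded set robustly invariant for the uncertain model (2).

### B. Definitions about superposition

**Definition 3 (Superposition defect).** Let $\kappa$ be an $\mathbb R^m$-valued observable with memory $L$, viewed as a feedback law, and let $s_k=u_k-\kappa_k$. Take finitely many runs of length $T>L$ and real weights with $\sum_i|\lambda_i|\le1$, and denote weighted sums by $\langle\cdot\rangle$. The family is *balanced* if $\langle s_k\rangle=0$ for $L\le k<T$. With suprema over balanced families, set
$$\nu_x(\kappa)=\lim_{T\to\infty}\sup|\langle x_T\rangle|,\qquad \nu_u(\kappa)=\lim_{T\to\infty}\sup|\langle\kappa_T\rangle|,\qquad \nu=\max\{\nu_x,\nu_u\}.$$

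The suprema are nonincreasing in $T$, as one sees by deleting the first step. The defect measures the response that remains in a combination of long experiments whose excitations cancel. It vanishes for an undisturbed stable linear loop.

**Lemma 1 (Duality).** Let $N\ge1$, $T=L+N$ and $a_x,a_u\ge0$. All balanced families of length $T$ satisfy $|\langle x_T\rangle|\le a_x$ and $|\langle\kappa_T\rangle|\le a_u$ if and only if there are matrices $M_1,\dots,M_N$ such that, along every run and for $k\ge L+N$,
$$\zeta_k:=(x_k,\kappa_k)-\sum_{j=1}^NM_js_{k-j}\ \in\ \mathcal E:=[-a_x,a_x]^n\times[-a_u,a_u]^m.\tag{5}$$

**Proof:** Sufficiency follows by taking weighted sums. For necessity, give the finitely supported weights on runs of length $T$ the $\ell_1$ norm. Restrict one component of $\lambda\mapsto\langle(x_T,\kappa_T)\rangle$ to the common kernel of the maps $\lambda\mapsto\langle s_k\rangle$, $L\le k<T$. By the Hahn–Banach theorem, the restriction has an extension of the same norm. The component minus this extension vanishes on the kernel, so it is a linear function of the $\langle s_k\rangle$. Evaluation on single runs gives the corresponding row of (5). $\square$

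## III. Design of tube MPC based on a single feedback law

We first turn any predictor (5) into a design. We then extract a predictor with linear $\kappa$ from a given Koopman design, and summarize the procedure as pseudocode.

### A. Control structure

Suppose that (5) holds. Use the lifted state
$$z_k=(\zeta_k,s_{k-1},\dots,s_{k-N}),\tag{6}$$
which has memory $L+N$. By (5), there are matrices $C,K$ with $Cz_k=x_k$ and $Kz_k=\kappa_k$, namely those given by $(Cz,Kz)=\zeta+\sum_jM_js^j$ for $z=(\zeta,s^1,\dots,s^N)$. Define
$$Fz=(0,0,s^1,\dots,s^{N-1}),\qquad Bu=(0,u,0,\dots,0),\qquad A=F-BK.$$
Then
$$z_{k+1}=Az_k+Bu_k+(\zeta_{k+1},0,\dots,0).$$
Take $\pi(e)=Ke$, $\mathcal V=\{0\}$ and $\mathcal D=\mathcal O=\mathcal E\times\{0\}$. The matrix $A+BK=F$ is nilpotent and $F\mathcal O=\{0\}$, so (3) holds. This is a design with radii $a_x,a_u$, and it is linear when $\kappa$ is linear.

### B. Removing the nonlinear observables

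The next assumption concerns only experiments that start at the origin.

**(A2)** There are a matrix $K_0$ and numbers $\rho,\gamma>0$ such that, for $x_0=0$, $w=0$ and $u_k=K_0x_k+v_k$ with $\|v\|\le\rho$, one has $(x_k,u_k)\in\mathcal X\times\mathcal U$ and $|x_k|\le\gamma\rho$ for all $k$.

For a design, put
$$\sigma=r_u+|K_0|r_x,\qquad A_c=A+BK_0C,\qquad H_j=CA_c^{j-1}B\quad(j\ge1),\qquad H_0=0.$$

**Lemma 2 (Transfer of the linear gain).** Let (A2) hold and $\sigma<\rho$. Then $H=(H_j)$ is a filter, $CA_c^k\to0$, and
$$\|H\|\le\frac{\gamma\rho+r_x}{\rho-\sigma}.\tag{7}$$
Fix $e^\circ\in\mathcal O$ and let $\eta_N=|CA_c^N|\sup|\Psi-e^\circ|$. Along every run, with $v=u-K_0x$ and $k\ge L+N$,
$$\Big|x_k-\sum_{j=1}^NH_jv_{k-j}\Big|\le\frac{r_x+\gamma\sigma}{1-\sigma/\rho}+\eta_N.\tag{8}$$

Proof: see Appendix B. $\square$

Although (A2) is local, (8) holds for all runs, including those far from the origin.

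**Algorithm 1: Conversion of a Koopman design into a linear design.**

*Off-line designs:*

1. Choose $K_0$ satisfying (A2) and check that $\sigma<\rho$.
2. Choose $N$ so that $\eta_N$ is below the desired tolerance.
3. Set $\kappa=K_0x$, regarded as having memory $L$, and $M_j=(H_j,K_0H_j)$.
4. Let $a_x$ be the right side of (8) and $a_u=|K_0|a_x$. Form the design of Section III-A.

*Online procedures:*

1. Once an admissible past of $L+N$ steps is available, form (6).
2. Run tube MPC with this design.

## IV. Main theoretical results

We first characterize the optimal tube. We then bound the gain from nonlinear observables and show that the bound is sharp in two regimes. Finally, we remove the delays.

**Theorem 1 (Optimal tube).** Under (A1), for every $\eta>0$:

1. Every $\kappa$ yields a design of the form (6) with $r_x\le\nu_x(\kappa)+\eta$ and $r_u\le\nu_u(\kappa)+\eta$.
2. Every design yields a $\kappa$ with $\nu_x(\kappa)\le r_x+\eta$ and $\nu_u(\kappa)\le r_u+\eta$.

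Both constructions preserve linearity. Hence
$$r_{\rm K}=\inf_\kappa\nu(\kappa),\qquad r_{\rm L}=\inf_{\kappa\text{ linear}}\nu(\kappa).\tag{9}$$

Proof: see Appendix A. $\square$

**Remark 2.** For unit boxes, some design with finite memory meets the tightening assumption of [3], [4] if and only if $\nu(\kappa)<1$ for some $\kappa$. The state (6) is linear in $x$, $u$, $\kappa$ and their delays. Thus, as far as the radii are concerned, any dictionary can be replaced by $m$ nonlinear observables, and nothing is lost by using linear feedback on the lifted error.

From now on, $\nu_0=\nu_x(K_0x)$ denotes the defect under the gain in (A2). Clearly $\nu_0\le R$.

**Theorem 2 (Bounded gain from lifting).** Under (A1) and (A2), every design satisfies
$$\nu_0\le r_x+(\gamma+\nu_0/\rho)(r_u+|K_0|r_x).\tag{10}$$
Moreover,
$$\frac{\nu_0}{1+(1+|K_0|)(\gamma+\nu_0/\rho)}\le r_{\rm K}\le r_{\rm L}\le\max\{1,|K_0|\}\,\nu_0.\tag{11}$$

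Proof: see Appendix B. $\square$

When the state constraint set is invariant, as in the setting of [7], the factor becomes an absolute constant.

**Theorem 3 (The factor three).** Let (A1) hold, let $\mathcal X$ and $\mathcal U$ be unit boxes, and let $f(\mathcal X\times\mathcal U)\oplus\mathcal W\subseteq\mathcal X$. Then
$$\frac{r_{\rm L}}3\le\frac{r_{\rm L}}{2+r_{\rm L}}\le r_{\rm K}\le r_{\rm L}\le1.\tag{12}$$
Conversely, let $\mu\in(0,1]$ and $\eta>0$. There is a smooth plant of this kind, with $\mathcal W=\{0\}$ and dimensions depending on $\eta$, such that $r_{\rm L}\ge\mu-\eta$ and some design has radius at most $\mu/(2+\mu)+\eta$. This design has a smooth memoryless lifting and $\pi(e)=Ke$.

Proof: see Appendix C. $\square$

**Remark 3.** The curve $r_{\rm L}/(2+r_{\rm L})$ is therefore optimal at every point, and $\mu=1$ shows that three is the best dimension-independent factor. No stability of the origin is assumed, so the plant may be multistable or chaotic.

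For plants that must be stabilized, the sharp factor depends on the linear part. Let $(A_0,B_0)$ be stabilizable, and choose $K_0$ with $F_0=A_0+B_0K_0$ Schur stable. Let $G_0$ be the filter
$$G_0v=(\xi,K_0\xi+v),\qquad \xi_{k+1}=F_0\xi_k+B_0v_k,\quad\xi_0=0,\tag{13}$$
and define
$$\Gamma=\inf\{\|I-G_0P\|:\ P\text{ is a filter},\ PG_0=I\}.\tag{14}$$
The choice $P_0=[-K_0\ \ I]$ is admissible. Changing $K_0$ multiplies $G_0$ on the right by an invertible filter, so $\Gamma$ depends only on $(A_0,B_0)$.

Under the linear controller $P(x,u)=0$, the operator $I-G_0P$ maps additive perturbations of the measured state and the input to the closed-loop pair $(x,u)$. Hence $1/\Gamma$ is the best $\ell_\infty$ robustness margin of a linear time-invariant controller, in the sense of [13].

**Theorem 4 (Exact gain for small tubes).** Let $(A_0,B_0)$ be stabilizable with $B_0\ne0$. Fix $\mathcal X$, $\mathcal U$ and a box $\mathcal N=\{|(x,u)|\le R_0\}\subseteq\mathcal X\times\mathcal U$ with $R_0>0$. Let $\mathcal F_\delta$ be the set of plants satisfying (A1),
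$$|f(x,u)-A_0x-B_0u|\le\delta\quad\text{on }\mathcal N,\tag{15}$$
and $0<r_{\rm K}\le\delta$. Then
$$\lim_{\delta\downarrow0}\ \sup_{\mathcal F_\delta}\frac{r_{\rm L}}{r_{\rm K}}=\Gamma.$$
The limit is approached by smooth plants with $\mathcal W=\{0\}$, using smooth memoryless liftings of dimension $2n+m$ and $\pi(e)=Ke$.

Proof: see Appendix D. $\square$

To compare with classic tube MPC, let $\mathcal X_N$ be the set of states in $\mathcal X$ at which some run of length $N$ ends, and let $\mathcal X_\infty=\bigcap_N\mathcal X_N$. The sets $\mathcal X_N$ are compact and decreasing. The set $\mathcal X_\infty$ contains every state of $\mathcal X$ reached by a run from the origin. A run that starts in $\mathcal X_\infty$ stays there as long as it stays in $\mathcal X$. We need one more local assumption.

**(A3)** There are a Schur stable matrix $F_0$ and $\theta\ge0$ such that $|f(x,K_0x)-F_0x|\le\theta|x|$ for $|x|\le\gamma\rho$, and $\theta\beta<1$, where $\beta=\sum_{j\ge0}|F_0^j|$.

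Both (A2) and (A3) hold if $f$ is differentiable at the origin with a stabilizable Jacobian pair $(A_0,B_0)$. Take $F_0=A_0+B_0K_0$ Schur stable, $\gamma>\beta|B_0|$ and $\rho$ small. Then variation of constants gives, inductively, $|x_k|\le\beta|B_0|\rho+o(\rho)\le\gamma\rho$.

**Theorem 5 (Comparison with the unlifted model).** Under (A1)–(A3), there are $A_1\in\mathbb R^{n\times n}$ and $B_1\in\mathbb R^{n\times m}$ with $\sum_j|(A_1+B_1K_0)^j|\le\beta/(1-\theta\beta)$ such that, on $\mathcal X_\infty\times\mathcal U\times\mathcal W$,
$$|f(x,u)+w-A_1x-B_1u|\le(1+|F_0|+\theta)\Big(1+\frac{(1+|K_0|)R}{\rho}\Big)\nu_0.\tag{16}$$
Consequently, classic tube MPC with $(A_1,B_1,K_0)$ has a tube, valid on $\mathcal X_\infty$, of radius at most $c\,r_{\rm K}$. The constant $c$ depends only on $|K_0|,|F_0|,\theta,\beta,\gamma$ and $R/\rho$.

Moreover, $r_{\rm K}=0$ if and only if $f(x,u)+w=A_1x+B_1u$ on $\mathcal X_\infty\times\mathcal U\times\mathcal W$ for some stabilizable pair.

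Proof: see Appendix E. $\square$

**Remark 4.** These comparisons concern the invariant tube. The linear designs may need a long admissible past, and lifting can help during the initial transient. For example, the plant $x_1^+=x_1+x_2^2+u$, $x_2^+=0.9x_2$ has the exact lifting $(x_1,x_2,x_2^2)$, see [7], [15]. It is nonlinear on $\mathcal X$ but linear on $\mathcal X_\infty\subseteq\{x_2=0\}$. Thus $\mathcal X_\infty$ cannot be replaced by $\mathcal X$ in Theorem 5.

## V. Analytical examples

### A. A bound on all liftings from two experiments

Consider $x^+=x+h(u-x-x^3)$ with $0<h\le1/4$, $\mathcal X=[-1,1]$, $\mathcal U=[-2,2]$ and $\mathcal W=\{0\}$. The map is nondecreasing in both arguments and leaves $\mathcal X$ invariant. So (A2) holds with $K_0=0$, $\rho=2$ and $\gamma=1/2$.

The constant runs $(x,u)=(1/2,5/8)$ and $(1,2)$, with weights $16/21$ and $-5/21$, are balanced. Hence $\nu_0\ge1/7$, and (10) gives
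$$7r_x+4r_u\ge1$$
for every design and every such sampling period $h$.

### B. The unicycle and the inverted pendulum

Let $\mathcal X$ be the unit box. Suppose that there are $m+1$ state coordinates on which every pattern $\xi\in\{-1,1\}^{m+1}$ is attained by an equilibrium in $\mathcal X\times\mathcal U$. Then every design has $r_x\ge1$.

Otherwise, Theorem 1 gives a $\kappa$ with $\nu_x(\kappa)<1$. Applying (5) to the constant runs yields a matrix $M\in\mathbb R^{(m+1)\times m}$ and vectors $s(\xi)$ with $|\xi-Ms(\xi)|<1$ for all patterns. Take $c\ne0$ with $c^\top M=0$, and a pattern with $c^\top\xi=\|c\|_1$. Then $\|c\|_1=c^\top(\xi-Ms(\xi))<\|c\|_1$, a contradiction.

After scaling, this applies to the sampled kinematic unicycle on any centered state box, since every state is an equilibrium. It also applies to the cart-pendulum of [4] if its angle limit is widened from $0.25$ to $\pi$, using the angle and the cart position. For these plants, no choice of observables or data gives a design that meets the tightening assumption.

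### C. Values of the sharp constant

The identity $PG_0=I$ forces the lag-zero coefficient of $P$ to be $[\,*\ \ I\,]$. The first two lags of $I-G_0P$ then give $\Gamma\ge1+|B_0|$, with equality if $A_0=0$.

For the sampled integrator $A_0=1$, $B_0=h\in(0,1]$, the choice $K_0=-1$, $P=P_0$ gives $\Gamma\le3$.

For a scalar plant with $|A_0|>1$, the input-to-input entry of $I-G_0P$ is strictly causal, and its transfer function equals one at $A_0$. Hence $\Gamma\ge|A_0|$. So no absolute constant holds for all stabilizable plants.

## VI. Conclusions

For linear time-invariant Koopman models with linear read-out, constant residual sets and finite memory, the optimal tube radius is the least superposition defect of the plant under feedback. Nonlinear observables affect this optimum only through the feedback law they represent. Their advantage over linear delay coordinates is at most three on an invariant unit box. For small tubes near a given linear system, its worst-case limit is $\Gamma$.

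The results do not cover bilinear models, nonlinear read-outs or state-dependent residual bounds. The memory needed to approach $r_{\rm L}$, and the exact optimum over memoryless liftings, are not determined here.

## Appendix

### A. Proof of Theorem 1

Part 1 follows from Lemma 1, with $N$ large, and Section III-A.

For part 2, we average the error recursion over its starting time to obtain finite memory. Fix $e^\circ\in\mathcal O$ and $K$ with $F=A+BK$ Schur stable. For a linear design, use its own gain. Let $e_{k|\tau}$ be the error in (4) started from $e^\circ$ at time $\tau$. Define
$$\bar e_k=\frac1N\sum_{\tau=k-N+1}^{k}e_{k|\tau},\qquad \bar\pi_k=\frac1N\sum_{\tau=k-N+1}^{k}\pi(e_{k|\tau}),$$
$$\bar z_k=z_k-\bar e_k,\qquad \kappa_k=\bar\pi_k+K\bar z_k.$$
These are observables with memory $L'=L+N-1$. For a linear design, $\kappa=Kz$ is linear. By the triangle inequality,
$$|x_k-C\bar z_k|\le r_x,\qquad|\kappa_k-K\bar z_k|\le r_u.\tag{17}$$

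Averaging the error recursion gives
$$A\bar e_k+B\bar\pi_k+d_k=\bar e_{k+1}+\Delta_k,\qquad\Delta_k=\frac{e_{k+1|k-N+1}-e^\circ}{N}.$$
Combining this with (2), we get
$$\bar z_{k+1}=F\bar z_k+B(u_k-\kappa_k)+\Delta_k,\qquad|\Delta_k|\le\frac{\operatorname{diam}\mathcal O}{N}.$$
In a balanced family the middle term cancels, so
$$|\langle\bar z_T\rangle|\le|F^{T-L'}|\sup|\bar z|+\frac{\operatorname{diam}\mathcal O}{N}\sum_{j\ge0}|F^j|.$$
Let $T\to\infty$, use (17), and take $N$ large. $\square$

### B. Proofs of Lemma 2 and Theorem 2

Let the plant rest at the origin for $L$ steps, call the resulting time $0$, and set $e_0=e^\circ$. For a sequence with $\|\hat v\|\le\rho-\sigma$, apply $w=0$ and
$$u_k=K_0\hat x_k+\hat v_k+\pi(e_k).\tag{18}$$
If the trajectory up to $x_k$ is a run, then (4) gives $|u_k-K_0x_k|\le|\hat v_k|+\sigma\le\rho$. By (A2), the run extends by one step. By induction it extends forever, and $|\hat x_k|\le\gamma\rho+r_x$.

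Since $\hat z_{k+1}=A_c\hat z_k+B\hat v_k$,
$$\hat x_k=CA_c^k\hat z_0+\sum_{j=1}^kH_j\hat v_{k-j}.\tag{19}$$
Subtracting the experiment with $-\hat v$ removes the first term. Hence the sum in (19) is bounded by $\gamma\rho+r_x$ for every $k$ and every such $\hat v$. This proves summability of $H$ and (7).

The pair $(A_c,B)$ is stabilizable. If $F'=A_c+BK'$ is Schur stable, then
$$CA_c^k=C(F')^k-\sum_{j=1}^kH_jK'(F')^{k-j}\to0,$$
because the sum is a convolution of two summable sequences.

Now take any run, and start (4) from $e^\circ$ at time $k-N$. The sequence $\hat v=\hat u-K_0\hat x$ differs from $v$ by at most $\sigma$. By the shifted form of (19), the left side of (8) is at most $r_x+\|H\|\sigma+\eta_N$. Inserting (7) proves Lemma 2.

If $\sigma<\rho$, take weighted sums in (8) and let $N\to\infty$. This gives $\nu_0(1-\sigma/\rho)\le r_x+\gamma\sigma$, which is (10). If $\sigma\ge\rho$, then (10) is immediate. The first inequality of (11) follows from $r_x,r_u\le r$. The last follows from (9) and $\nu_u(K_0x)\le|K_0|\nu_0$. $\square$

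### C. Proof of Theorem 3

Assumption (A2) holds with $K_0=0$ and $\gamma=\rho=1$. Thus (11) gives $r_{\rm K}\ge\nu_0/(2+\nu_0)$ and $r_{\rm L}\le\nu_0\le1$. This proves (12).

*1) The plant.* Fix $0<\tau<1/2$ and $m\ge2$. Choose a smooth even function $\chi$ with
$$\chi(0)=0,\qquad\chi(\tau)=1-2\tau,\qquad0\le\chi(t)\le1-|t|\ \text{ on }[-1,1].$$
The inputs are $u^1,\dots,u^m$. The state consists of a scalar $x^0$ and delay lines $q^{j,i}$, $1\le i\le j\le m$, with
$$q^{j,1}_{k+1}=u^j_k,\qquad q^{j,i+1}_{k+1}=q^{j,i}_k,\qquad x^0_{k+1}=\frac1m\sum_{j=1}^m\big(q^{j,j}_k+\mu\chi(q^{j,j}_k)\big).$$
Since $|t+\mu\chi(t)|\le1$ on $[-1,1]$, the unit box is invariant.

*2) Linear designs.* For large $T$, consider two runs from the origin. In the first, $u^j_{T-1-j}=\tau$ for all $j$, and all other inputs vanish. The second uses $-\tau$.

In both runs, $q^{j,j}_k$ is nonzero only at $k=T-1$, so $x^0_k=0$ for $k<T$. The runs therefore have opposite states and inputs before time $T$. With weights $1/2$ and $1/2$, they are balanced for every linear $\kappa$, while $\langle x^0_T\rangle=\mu\chi(\tau)$. By (9),
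$$r_{\rm L}\ge\mu(1-2\tau).$$

*3) A Koopman design.* Put $\psi(t)=t-\chi(t)$, so that $|\psi|\le1$ on $[-1,1]$. Lift to $z=(x^0,q,p)$ with $p^{j,i}=\psi(q^{j,i})$. Then $q$ obeys its linear equations, and
$$x^0_{k+1}=\frac1m\sum_j\big((1+\mu)q^{j,j}_k-\mu p^{j,j}_k\big),\qquad p^{j,i+1}_{k+1}=p^{j,i}_k,\qquad p^{j,1}_{k+1}=d^j_k.$$
The only residuals are $d^j_k=\psi(u^j_k)\in[-1,1]$. Let $\mathcal D$ be the corresponding box, let $C$ select $(x^0,q)$, and let $\mathcal V=\{0\}$.

With $\epsilon=\mu/(2+\mu)$, set $(Kz)^j=\epsilon p^{j+1,1}$ for $j<m$, and $(Kz)^m=0$. The matrix $A+BK$ is nilpotent. Let $\mathcal O$ be the set reachable from zero by $e_{k+1}=(A+BK)e_k+d_k$ with $d_k\in\mathcal D$. It is bounded and satisfies (3).

In this error system, set $d_k=0$ for $k<0$. At time $k$, the $p^{j,i}$ component is $d^j_{k-i}$. The $q^{j,i}$ component is $\epsilon d^{j+1}_{k-i-1}$ for $j<m$, and zero for $j=m$. So $Ke$ and the $q$ components are bounded by $\epsilon$. Since $(1+\mu)\epsilon-\mu=-\epsilon$, the $x^0$ component at time $k+1$ is
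$$-\frac1m\Big(\mu d^1_{k-1}+\epsilon\sum_{j=2}^md^j_{k-j}\Big).$$
Thus $r\le\epsilon+1/m$. It remains to take $\tau$ small and $m$ large. $\square$

### D. Proof of Theorem 4

Write $y=(x,u)$, $\hat y=(\hat x,\hat u)$, $\tilde y=y-\hat y$ and $\rho=R_0/(2\|G_0\|)$. Constants in $O(\cdot)$ may depend on $A_0,B_0,K_0,R_0$, on $P$ in step 2, and on $\omega$ in step 4. They do not otherwise depend on the plant or the design.

*1) The nominal model is close to $G_0$.* Consider the experiments in (A2) for a plant satisfying (15). As long as $y$ remains in $\mathcal N$, comparison with (13) gives $|x_k-\xi_k|\le\delta\sum_j|F_0^j|$. For small $\delta$, induction shows that $y$ stays in $\mathcal N$ and
$$\|y-G_0v\|=O(\delta).$$
In particular, (A2) holds with $\gamma=R_0/\rho$.

Take a design with $(1+|K_0|)r\le\rho/2$. By Lemma 2, $G=(H,I+K_0H)$ is a filter. It is the zero-state map from $\hat v=P_0\hat y$ to $\hat y$, and $P_0G=I$.

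In the experiments (18) with $\|\hat v\|\le\rho/2$, we have $\|\tilde y\|\le r$ and $v=\hat v+P_0\tilde y$. Hence $\|\hat y-G_0\hat v\|=O(\delta+r)$. Subtracting the experiment with $-\hat v$ yields
$$\|G-G_0\|=O(\delta+r).\tag{20}$$

*2) Upper bound.* Fix a filter $P$ with $PG_0=I$, and a design with $r\le2\delta$. Let $P_1=P+(I-PG)P_0$. By (20),
$$P_1G=I,\qquad\|I-GP_1\|\le\|I-G_0P\|+O(\delta).$$
The lag-zero coefficient of $G$ is $(0,I)$, so that of $P_1$ is $[\,*\ \ I\,]$. Let $P_1^{[N]}$ be the truncation of $P_1$ to lags at most $N$. Then $(P_1^{[N]}y)_k=u_k-\kappa_k$ for a linear observable $\kappa$ with memory $N$.

Take a family of length $T$ that is balanced for $\kappa$, and append $u_T=\kappa_T$ to each run. Start (4) from $e^\circ$ at time $L$, the memory of the design, and treat all signals as zero before $L$. On $[L,T]$,
$$y=G\hat v+y^\circ+\tilde y,\qquad\|\tilde y\|\le r.$$
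Here $y^\circ$ is the free response, which tends to zero uniformly over runs by Lemma 2. Since $(I-GP_1)G=0$,
$$\langle y\rangle=(I-GP_1)\langle\tilde y+y^\circ\rangle+G(P_1-P_1^{[N]})\langle y\rangle+GP_1^{[N]}\langle y\rangle.$$

Evaluate this at time $T$ and let $T\to\infty$. The contribution of $y^\circ$ vanishes. So does the last term, because $P_1^{[N]}\langle y\rangle$ is uniformly bounded and is zero on $[L+N,T]$. The middle term involves only samples before $T$. Therefore
$$\nu(\kappa)\le\|I-GP_1\|\,r+R\,\|G\|\,\|P_1-P_1^{[N]}\|.$$
Use (9), let $N\to\infty$, and let $r$ approach $r_{\rm K}$. For every plant with (15) and $r_{\rm K}\le\delta$, including the case $r_{\rm K}=0$,
$$r_{\rm L}\le\big(\|I-G_0P\|+O(\delta)\big)r_{\rm K}.\tag{21}$$
Since $P$ is arbitrary, the upper limit in the theorem is at most $\Gamma$.

*3) Extremal plants.* Choose a vector $g$ and a row $\ell$ with $|g|=1$ and $\ell B_0g=1$. Let $\varphi:\mathbb R\to[-1,1]^{n+m}$ be a smooth 1-periodic curve with $\varphi(0)=0$ that visits every vertex of the cube. Fix $\omega>1/\rho$, and write $(a(\xi),b(\xi))=\varphi(\omega\ell\xi)$, where $a$ has $n$ components.

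For small $\epsilon>0$, the map $\Theta(\xi)=\xi+\epsilon a(\xi)$ is a diffeomorphism of $\mathbb R^n$. Take $\mathcal W=\{0\}$ and
$$f(x,u)=\Theta\big(A_0\xi+B_0(u-\epsilon b(\xi))\big),\qquad\xi=\Theta^{-1}(x).$$
This plant satisfies (A1), and (15) holds with $\delta=(1+|A_0|+|B_0|)\epsilon$.

Use the lifting $(z^1,z^2,z^3)=(\xi,\epsilon a(\xi),\epsilon b(\xi))$. The equation $z^1_{k+1}=A_0z^1_k+B_0(u_k-z^3_k)$ is exact, and we treat $(z^2_{k+1},z^3_{k+1})$ as the residual. Take $\mathcal V=\{0\}$ and
$$Cz=z^1+z^2,\qquad Kz=K_0z^1+z^3,\qquad\mathcal O=\mathcal D=\{0\}\times[-\epsilon,\epsilon]^{n+m}.$$
Then $A+BK=\operatorname{diag}(F_0,0,0)$, and this is a design of radius $\epsilon$. So $r_{\rm K}\le\epsilon\le\delta$.

*4) Lower bound.* Consider a linear design for this plant with radius $r\le\Gamma\epsilon$, and let $\Psi,A,B,C,K$ now denote its data. For any sequence $y=(x,u)$ vanishing at negative times, compute $z$ from the linear map $\Psi$ and put
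$$\hat z_{k+1}=(A+BK)\hat z_k+B(u_k-Kz_k),\quad\hat z_0=0,\qquad\Pi y=\big(x-C\hat z,\ K(z-\hat z)\big).$$
Then $\Pi$ is a filter, and $y-\Pi y$ is a zero-state trajectory of the nominal model. With $G$ as in step 1,
$$I-\Pi=GP',\qquad P':=P_0(I-\Pi).\tag{22}$$

The zero run gives $0\in\mathcal D$. Hence the closure of $\mathcal O$ contains the origin, and it is invariant. It follows that $\|\Pi y\|\le r$ for every admissible trajectory starting from rest.

For $\|v\|\le\rho$ and $\epsilon\le R_0/2$, one such trajectory is
$$y=G_0v+\epsilon\phi,\qquad\phi_k=\varphi(\omega\ell\xi_k),$$
with $\xi$ as in (13). Therefore
$$\rho\|\Pi G_0\|\le r+\epsilon\|\Pi\|.\tag{23}$$

Now take $v_k=t_kg$ with $|t_k|\le1/\omega$. Since $\omega\ell\xi_{k+1}=\omega\ell F_0\xi_k+\omega t_k$, we can make $\phi_1,\phi_2,\dots$ any sequence of vertices. The supremum of $\|\Pi\phi\|$ over these sequences is $\|\Pi\|$, so
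$$\epsilon\|\Pi\|\le r+\|\Pi G_0\|/\omega.$$
With $\alpha=1/(\omega\rho)<1$, this and (23) give
$$\|\Pi\|\le\frac{1+\alpha}{1-\alpha}\,\frac r\epsilon=O(1),\qquad\|\Pi G_0\|=O(\epsilon).\tag{24}$$

The filter $P=P'+P_0\Pi G_0P_0$ satisfies $PG_0=I$. By (20), (22) and (24),
$$\Gamma\le\|I-G_0P\|\le\|\Pi\|+O(\epsilon).$$
Together with (24), this bounds $r$ from below. Designs with $r>\Gamma\epsilon$ satisfy the same bound trivially. Hence
$$r_{\rm L}\ge\frac{1-\alpha}{1+\alpha}\big(\Gamma-O(\epsilon)\big)\epsilon.$$
Since $\Gamma\ge1$, this is positive for small $\epsilon$. Then $r_{\rm K}>0$ by (21), and the plant belongs to $\mathcal F_\delta$. Divide by $r_{\rm K}\le\epsilon$, let $\epsilon\to0$, and then let $\omega\to\infty$. $\square$

### E. Proof of Theorem 5

Fix $\nu'>\nu_0$ and put $c_0=1+|F_0|+\theta$. By Lemma 1, there are $N$ and $n\times m$ matrices $M_j$ such that
$$\Big|x_k-\sum_{j=1}^NM_jv_{k-j}\Big|\le\nu',\qquad v=u-K_0x,$$
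after at least $N$ steps of any run. For $\mathbf v=(v_{-1},\dots,v_{-N})$, define
$$S\mathbf v=\sum_{j=1}^NM_jv_{-j},\qquad S'\mathbf v=\sum_{j=1}^{N-1}M_{j+1}v_{-j}.$$

Start from the origin at time $-N$ with $w=0$. Apply $\mathbf v$ with $|\mathbf v|\le\rho$, followed by $v_0=0$. Then $|x_0-S\mathbf v|\le\nu'$ and $|f(x_0,K_0x_0)-S'\mathbf v|\le\nu'$. In particular, $|M_1|\le\gamma+\nu'/\rho$. Using (A3) for $|\mathbf v|=\rho$, and then homogeneity, we obtain
$$|(S'-F_0S)\mathbf v|\le\theta|S\mathbf v|+\frac{c_0\nu'}{\rho}|\mathbf v|\qquad\text{for all }\mathbf v.$$

Each row on the left defines a functional on the subspace $\{(S\mathbf v,\mathbf v)\}$, dominated by the seminorm $(\xi,\mathbf v)\mapsto\theta|\xi|+c_0\nu'|\mathbf v|/\rho$. Extending the rows by the Hahn–Banach theorem gives
$$S'=(F_0+\Delta)S+E,\qquad|\Delta|\le\theta,\qquad|E|\le c_0\nu'/\rho.$$
Let $F_1=F_0+\Delta$. The identity $F_1^k=F_0^k+\sum_{j<k}F_0^j\Delta F_1^{k-1-j}$ gives $\sum_k|F_1^k|\le\beta/(1-\theta\beta)$.

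Now let $x_0\in\mathcal X_\infty$. Take a run of length $N$ ending at $x_0$, and extend it by any $(u_0,w_0)\in\mathcal U\times\mathcal W$. Then
$$x_1-F_1x_0-M_1v_0=(x_1-M_1v_0-S'\mathbf v)-F_1(x_0-S\mathbf v)+E\mathbf v.$$
The right side has norm at most $c_0\nu'(1+|\mathbf v|/\rho)$, and $|\mathbf v|\le(1+|K_0|)R$. This is (16) with $\nu'$ in place of $\nu_0$, for $B_1=M_1$ and $A_1=F_1-M_1K_0$. Since $\Delta$ and $M_1$ remain bounded, we may let $\nu'\downarrow\nu_0$ along a subsequence on which they converge.

Let $\bar d$ be the right side of (16). The set reachable from zero by $e_{k+1}=F_1e_k+d_k$, $|d_k|\le\bar d$, is robustly invariant. It gives a tube of radius at most $\max\{1,|K_0|\}\beta\bar d/(1-\theta\beta)$. By (11) and $\nu_0\le R$, this is at most $c\,r_{\rm K}$.

If $r_{\rm K}=0$, then $\nu_0=0$ by (11), so the residual in (16) vanishes. Conversely, suppose that the residual of a stabilizable pair vanishes on $\mathcal X_\infty\times\mathcal U\times\mathcal W$. By continuity and compactness, its supremum on $\mathcal X_N\times\mathcal U\times\mathcal W$ tends to zero. The observable $\Psi=x$, regarded as having memory $N$, together with a fixed stabilizing gain, then gives linear designs whose radii tend to zero. $\square$
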